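# NEAR-OPTIMAL GRAPH ORDERING WITH TOURNAMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ordering-based clustering permutes a similarity graph until its clusters appear along the diagonal, and then cuts the diagonal into blocks. The analysis of the second step assumes that the first has succeeded. We determine how well the first step can be done on arbitrary data. Given a family of neighborhoods, we charge an ordering for every outside point that it places among the members of a neighborhood, with any concave penalty. Our main theorem is that transitivity can be dropped at no cost: every tournament can be converted, deterministically and in polynomial time, into an ordering of no larger loss. This gives an $O(\sqrt{\log N})$-approximation for polynomially many neighborhoods on $N$ points. For unit penalties the problem is consecutive-ones matrix augmentation, and we show that it is equivalent to odd cycle transversal. To our knowledge, no polylogarithmic approximation was known for it. We then study covering the graph by square diagonal blocks, which is proper interval completion. Its best polynomial-time ratio is $N^{1\pm o(1)}$ unless NP $\subseteq$ BPP. Finally, for fitting a Robinson matrix in maximum error, we improve the ratio from 16 to 6 and prove a lower bound of 2.

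## 1 INTRODUCTION

A similarity matrix reveals little until its rows and columns are suitably ordered. In a good ordering the neighbors of each point are adjacent, clusters become diagonal blocks, and clustering reduces to choosing breakpoints. OPTICS (Ankerst et al., 1999) rests on this idea. So does the method of Anonymous (n.d.), which orders a graph by a density-based traversal, DBGO, and then segments it by a normalized-cut criterion.

The theory of Anonymous (n.d.) starts from a correctly ordered matrix. Nothing is proved about the traversal, and a guarantee is difficult for three reasons. 1) Neighborhoods at different density levels overlap, so usually no ordering makes all of them contiguous. 2) The conflicts are global, since they can arise from long chains of overlaps. 3) The quantity to control is the number of misplaced points, which may be tiny compared with the neighborhoods. Approximating the total length of their spans says nothing about it.

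Minimizing the number of misplaced points is a classical problem, *consecutive-ones matrix augmentation*. One changes as few zeros of a binary matrix to ones as possible, so that some column order makes the ones of every row consecutive. The error-free case is solvable in linear time (Booth & Lueker, 1976), and the general case is NP-hard (Booth, 1975). Its approximation was studied by Veldhorst (1985). Later work gives heuristics and exact methods (Glass & Shakhlevich, 2013; Pfetsch et al., 2022).

In this paper we settle its approximability relative to odd cycle transversal, and we treat a wider family of losses. The algorithm first decides which point of each pair comes earlier, without requiring the decisions to be consistent. It then removes the inconsistencies without increasing the loss. We also apply the method to two other standard measures of an ordered matrix.

Several ingredients are due to others.

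- McConnell (2004) characterized the error-free case by bipartiteness of a graph on ordered pairs. Theorem 3.3(1) is a quantitative form of that characterization.
- Pivoting in tournaments comes from Ailon et al. (2008). Ailon & Mohri (2008) showed that it preserves bipartite ranking loss in expectation, which corresponds to a linear penalty below.
- The preprint arXiv:2612.36378 reduces minimum linear arrangement to its tournament version and rounds with QuickSort. That problem is the case of two-point neighborhoods.
- Sheng et al. (2026) reduce a different problem, interval completion, to odd cycle transversal and obtain a polynomial kernel.

Our main contribution is the inequality of Theorem 3.1. It applies to neighborhoods of any size and charges only the points outside them.

## 2 Review of Graph Ordering and Constraint Deletion

### 2.1 Graph Ordering

Let $\mathcal V$ be a set of $N$ points with similarity matrix $\mathbf W$. For an ordering $\pi$, write $u\prec v$ if $u$ comes before $v$. The *span* of a set is the smallest interval of $\pi$ that contains it. An *intruder* of $A\subseteq\mathcal V$ is a point outside $A$ that lies in the span of $A$.

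The input is a family $\mathcal A$ of $m$ nonempty subsets of $\mathcal V$, with repetitions allowed. The motivating family consists of the sets $\{i\}\cup N_\delta(i)$, where $N_\delta(i)$ is the neighborhood used by DBGO. These are initial segments of the sorted rows of $\mathbf W$. Taking all values of $\delta$ at once therefore gives $m\le N^2$, and no density parameter has to be chosen.

Another choice is the family of level sets $\{i\}\cup\{j:w_{ij}>t\}$. For the mean matrix in the block model of Anonymous (n.d.), each level set is a singleton, a cluster or $\mathcal V$. An ordering then has no intruders exactly when every cluster is contiguous.

### 2.2 Constraint Deletion

*Min 2CNF Deletion* asks for an assignment that minimizes the total weight of violated two-literal clauses. An *odd cycle transversal* of a graph $H$ is a set of vertices whose removal leaves a bipartite graph. Its minimum size is denoted $\operatorname{oct}(H)$. We use the following results.

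- Min 2CNF Deletion on $n$ variables has a randomized polynomial-time $O(\sqrt{\log n})$-approximation (Agarwal et al., 2005).
- An odd cycle transversal of size at most $k$ can be found, if one exists, in time $2.3146^k\operatorname{poly}(|H|)$ (Lokshtanov et al., 2014).
- Min UnCut, the edge-deletion version, is NP-hard to approximate within any constant (OpenAI, 2026). Khot & Vishnoi (2015) proved this assuming the Unique Games Conjecture. The hardness passes to odd cycle transversal by subdividing each edge twice and replacing each original vertex by more twins than there are edges.

## 3 Ordering Algorithm

The method has two stages. The first finds a tournament of small loss, and the second turns it into an ordering. We describe the second stage first, because it explains why the first is sufficient.

### 3.1 Lossless Ordering of a Tournament

A *tournament* $T$ contains exactly one of the arcs $u\to v$ and $v\to u$ for each pair of distinct points. Put $\mathrm{In}(z)=\{u:u\to z\}$ and $\mathrm{Out}(z)=\{u:z\to u\}$. Orderings are precisely the tournaments with no directed triangle.

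**Definition 3.1 (Neighborhood loss).** For each $A\in\mathcal A$, let $g_A:\{0,\dots,|A|\}\to\mathbb Q$ be concave, with $g_A(0)=g_A(|A|)=0$. The loss of $T$ is

$$L(T)=\sum_{A\in\mathcal A}\ \sum_{z\notin A} g_A\big(|A\cap \mathrm{In}(z)|\big).\tag{1}$$

The *unit penalty* is $g_A(k)=1$ for $0<k<|A|$. With it, $L(\pi)$ is the total number of intruders, which is the cost of consecutive-ones augmentation. The penalties $\min(k,|A|-k)$ and $k(|A|-k)$ are softer. They charge less for separating one stray member from $A$ than for cutting $A$ in half. Weights on the neighborhoods can be absorbed into $g_A$.

**Definition 3.2 (Pivot).** The tournament $T^p$ is obtained from $T$ by reversing every arc from $\mathrm{Out}(p)$ to $\mathrm{In}(p)$.

One pivot can reverse quadratically many arcs and greatly increase the loss. On average, however, pivoting does no harm.

**Theorem 3.1.** For every tournament $T$,

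$$\frac1N\sum_{p\in\mathcal V}L(T^p)\le L(T).\tag{2}$$

The proof is in Appendix A.1, where we also show that (2) fails for every nonconcave penalty. The theorem suggests Alg. 1.

**Algorithm 1** Lossless ordering.

```
Input: a tournament T, the family A, and the penalties.
while T contains a directed triangle
    Among the points lying on a directed triangle,
        choose p with the smallest L(T^p).
    T = T^p
end while
Output: the ordering T
```

**Corollary 3.1.1.** Alg. 1 stops after at most $N$ pivots and returns an ordering $\pi$ with $L(\pi)\le L(T)$. In particular,

$$\min_{\text{orderings }\pi}L(\pi)=\min_{\text{tournaments }T}L(T).$$

### 3.2 Learning the Tournament

A tournament is an unconstrained choice of one bit per pair. Concavity allows each term of (1) to be written with two-literal clauses on these bits and some auxiliary bits. We solve the resulting instance approximately and apply Alg. 1.

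**Theorem 3.2.** For every family $\mathcal A$ and all penalties as in Definition 3.1, a randomized polynomial-time algorithm returns, with high probability, an ordering $\pi$ with

$$L(\pi)\le O\big(\sqrt{\log (Nm)}\big)\cdot\min_\sigma L(\sigma).$$

There is no additive error. For both families of Section 2.1, the ratio is $O(\sqrt{\log N})$.

For the unit penalty, the next theorem shows that any further progress on the ordering problem is progress on odd cycle transversal, and conversely.

**Theorem 3.3.** Consider the unit penalty.

1) From $\mathcal A$ one can construct in polynomial time a graph $\Gamma$ with $\operatorname{oct}(\Gamma)=\min_\pi L(\pi)$. Every odd cycle transversal $X$ of $\Gamma$ yields, in polynomial time, an ordering of loss at most $|X|$.

2) For every fixed $\varepsilon>0$ and every graph $H$, one can construct in polynomial time a family $\mathcal A$ such that any $\alpha$-approximate ordering yields a $(1+\varepsilon)\alpha$-approximate odd cycle transversal of $H$.

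Together with Section 2.2, this has the following consequences.

**Corollary 3.3.1.** Consecutive-ones augmentation with at most $k$ changes can be solved in time $2.3146^k\operatorname{poly}(N,m)$. The minimization problem has no polynomial-time constant-factor approximation unless P = NP.

## 4 Applications

### 4.1 Square Diagonal Blocks

The neighborhood loss gives each row its own interval. One may instead require all edges of a graph $G$ to lie in square blocks on the diagonal, where blocks may overlap. Call a pair of vertices *covered* if both lie in the span of one edge, and let $Q(\pi)$ count the covered nonadjacent pairs. This is the least number of nonadjacent pairs that such blocks must contain.

By the ordering characterization of Looges & Olariu (1993), minimizing $Q$ is *proper interval completion*, with only the added edges counted. The problem has been studied mainly through parameterized algorithms (Bliznets et al., 2015). It turns out to be much harder to approximate than the row-wise problem.

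**Theorem 4.1.** Proper interval completion has a randomized polynomial-time $O(N\sqrt{\log N})$-approximation. For every fixed $\varepsilon>0$, approximating it within $N^{1-\varepsilon}$ is NP-hard.

The upper bound follows from Theorem 3.2. The lower bound is a reduction from bandwidth. A different link between bandwidth and proper interval supergraphs, concerning clique size, is due to Kaplan & Shamir (1996).

### 4.2 Entrywise Noise

A symmetric matrix $\mathbf R$ is *Robinson* in $\pi$ if $r_{uv}\ge r_{xy}$ whenever $x\preceq u\prec v\preceq y$. A correctly ordered block model is an example. For symmetric $\mathbf W$, let $E(\pi)$ be the least value of $\max_{u\ne v}|w_{uv}-r_{uv}|$ over such matrices.

Minimizing $E$ is NP-hard (Chepoi et al., 2009), and Chepoi & Seston (2011) gave a 16-approximation. Pivoting in a tournament also controls this worst-entry error.

**Theorem 4.2.** The minimum of $E$ has a deterministic polynomial-time 6-approximation. Approximating it within any factor below 2 is NP-hard.

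Table 1: Approximation ratios proved in this paper.

| Objective | Achieved | Lower bound |
|---|---|---|
| Intruders, $L$ | $O(\sqrt{\log (Nm)})$ | that of odd cycle transversal |
| Zeros in square blocks, $Q$ | $O(N\sqrt{\log N})$ | $N^{1-\varepsilon}$ |
| Maximum Robinson error, $E$ | $6$ | $2-\varepsilon$ |

## 5 Conclusions

The ordering stage of graph clustering can be given a worst-case guarantee that covers the neighborhoods of all density levels together. The reason is that transitivity has no cost for concave neighborhood losses. The choice of objective matters: row-wise contiguity can be approximated within $O(\sqrt{\log N})$, whereas covering by square blocks cannot be approximated within $N^{1-\varepsilon}$.

The results have limits. The first stage uses semidefinite programming and is much slower than a graph traversal. We do not treat the variant in which ones may also be changed to zeros. The best ratio in Theorem 4.2 is located only between 2 and 6.

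## REFERENCES

A. Agarwal, M. Charikar, K. Makarychev, and Y. Makarychev. $O(\sqrt{\log n})$ approximation algorithms for Min UnCut, Min 2CNF Deletion, and directed cut problems. In *STOC*, 2005.

N. Ailon, M. Charikar, and A. Newman. Aggregating inconsistent information: ranking and clustering. *Journal of the ACM*, 55(5), 2008.

N. Ailon and M. Mohri. An efficient reduction of ranking to classification. In *COLT*, 2008.

M. Ankerst, M. Breunig, H.-P. Kriegel, and J. Sander. OPTICS: ordering points to identify the clustering structure. In *SIGMOD*, 1999.

Anonymous. Clustering structure identification with ordering graph. Manuscript, n.d.

arXiv:2612.36378. Approximating static and offline dynamic minimum linear arrangement. Preprint, 2026.

I. Bliznets, F. Fomin, M. Pilipczuk, and M. Pilipczuk. A subexponential parameterized algorithm for proper interval completion. *SIAM Journal on Discrete Mathematics*, 29(4), 2015.

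K. Booth. *PQ-tree algorithms*. PhD thesis, University of California, Berkeley, 1975.

K. Booth and G. Lueker. Testing for the consecutive ones property, interval graphs, and graph planarity using PQ-tree algorithms. *Journal of Computer and System Sciences*, 13(3), 1976.

V. Chepoi, B. Fichet, and M. Seston. Seriation in the presence of errors: NP-hardness of $l_\infty$-fitting Robinson structures to dissimilarity matrices. *Journal of Classification*, 26, 2009.

V. Chepoi and M. Seston. Seriation in the presence of errors: a factor 16 approximation algorithm for $l_\infty$-fitting Robinson structures to distances. *Algorithmica*, 59, 2011.

C. Glass and N. Shakhlevich. Minimising the number of gap-zeros in binary matrices. *European Journal of Operational Research*, 229(1), 2013.

H. Kaplan and R. Shamir. Pathwidth, bandwidth, and completion problems to proper interval graphs with small cliques. *SIAM Journal on Computing*, 25(3), 1996.

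S. Khot and N. Vishnoi. The Unique Games Conjecture, integrality gap for cut problems and embeddability of negative-type metrics into $\ell_1$. *Journal of the ACM*, 62(1), 2015.

P. Kohli, L. Ladický, and P. Torr. Robust higher order potentials for enforcing label consistency. *International Journal of Computer Vision*, 82(3), 2009.

D. Lokshtanov, N. S. Narayanaswamy, V. Raman, M. S. Ramanujan, and S. Saurabh. Faster parameterized algorithms using linear programming. *ACM Transactions on Algorithms*, 11(2), 2014.

P. Looges and S. Olariu. Optimal greedy algorithms for indifference graphs. *Computers & Mathematics with Applications*, 25(7), 1993.

R. McConnell. A certifying algorithm for the consecutive-ones property. In *SODA*, 2004.

OpenAI. Constant-factor hardness of Min-UnCut. Preprint, github.com/openai/math, 2026.

C. Papadimitriou. The NP-completeness of the bandwidth minimization problem. *Computing*, 16, 1976.

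M. Pfetsch, G. Rinaldi, and P. Ventura. Optimal patchings for consecutive ones matrices. *Mathematical Programming Computation*, 14, 2022.

Z. Sheng, T. Bai, and M. Xiao. Polynomial kernels for interval completion. arXiv:2610.10319, 2026.

M. Veldhorst. Approximation of the consecutive ones matrix augmentation problem. *SIAM Journal on Computing*, 14(3), 1985.

## A Appendix

### A.1 Proof of Theorem 3.1 and Corollary 3.1.1

By linearity, it suffices to treat one set $A$ with penalty $g$. Extend $g$ by linear interpolation to a concave function on $[0,|A|]$. All arcs below refer to $T$.

For any point $v$, put $I_v=A\cap\mathrm{In}(v)$, and let $I_v^p$ be the corresponding set in $T^p$. Definition 3.2 gives

$$I_z^p=\begin{cases}I_z,& z=p,\\ I_z\cap I_p,& z\to p,\\ I_z\cup I_p,& p\to z.\end{cases}\tag{3}$$

For $z\notin A$, write $d(p,z)=g(|I_z^p|)-g(|I_z|)$. We must show that $\sum_{p\in\mathcal V}\sum_{z\notin A}d(p,z)\le0$. We bound the pivots outside and inside $A$ separately.

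**Case 1: $p\notin A$.** The terms with $p=z$ vanish. Group the others by unordered pairs. For $y,z\notin A$ with $y\to z$, equation (3) gives

$$d(z,y)+d(y,z)=g(|I_y\cap I_z|)+g(|I_y\cup I_z|)-g(|I_y|)-g(|I_z|).$$

The first two arguments have the same sum as the last two, and the last two lie between them. By concavity, the expression is at most zero.

**Case 2: $p\in A$.** Fix $z\notin A$, and put $I=I_z$ and $J=A\setminus I$. Let $e$ be the number of arcs from $J$ to $I$.

If $p\in I$, then $p\to z$, so $|I_z^p|=|I|+|J\cap\mathrm{In}(p)|$. These increases sum to $e$ over $p\in I$.

If $p\in J$, then $z\to p$, so $|I_z^p|=|I|-|I\cap\mathrm{Out}(p)|$. These decreases also sum to $e$ over $p\in J$.

Hence the average of $|I_z^p|$ over $p\in A$ is exactly $|I|$. Jensen's inequality gives $\sum_{p\in A}d(p,z)\le0$.

Adding the two cases proves (2). ∎

**Proof of the corollary.** An arc from $\mathrm{Out}(p)$ to $\mathrm{In}(p)$ forms a directed triangle with $p$. So $T^p=T$ whenever $p$ lies on no directed triangle. If $T$ has a directed triangle, (2) therefore shows that some point $p$ on one satisfies $L(T^p)\le L(T)$. Thus Alg. 1 never increases the loss.

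In $T^p$, all arcs between the groups $\mathrm{In}(p)$, $\{p\}$, $\mathrm{Out}(p)$ point forward in this order, and arcs inside a group are unchanged. Every directed triangle of $T^p$ is therefore a directed triangle of $T$ that avoids $p$. No point is chosen twice, so there are at most $N$ pivots. ∎

**Concavity is necessary for (2).** Let $A=\{v_1,\dots,v_a\}$ be ordered by index, let $\mathcal V=A\cup\{y,z\}$, and fix $0<k<a$. Take $y\to z$ and

$$I_z=\{v_1,\dots,v_k\},\qquad I_y=\{v_1,\dots,v_{k-1},v_{k+1}\}.$$

Each of the pivots $z$ and $v_k$ lowers $|I_y|$ by one. Pivot $v_{k+1}$ raises $|I_y|$ by one, and pivot $y$ raises $|I_z|$ by one. Nothing else changes. Hence (2) says precisely that $g(k-1)+g(k+1)\le2g(k)$.

### A.2 Proof of Theorem 3.2

We use the standard decomposition of a concave cardinality function into truncated linear pieces, as in Kohli et al. (2009). Fix $A$, and write $a=|A|$ and $g=g_A$. For $0<t<a$, put

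$$c_t=2g(t)-g(t-1)-g(t+1)\ge0.$$

Then

$$g(k)=\sum_{t=1}^{a-1}\frac{c_t}{a}\,\min\{k(a-t),\ t(a-k)\}.\tag{4}$$

Indeed, both sides vanish at $0$ and $a$, and both have second difference $-c_t$ at each interior point $t$.

Introduce one Boolean variable per pair of points. Let $x_{uv}=\neg x_{vu}$ be the literal meaning $u\to v$. For each $A$, each $z\notin A$ and each $t$, introduce a new variable $s=s_{A,z,t}$. For every $u\in A$, add the clauses

$$(\neg x_{uz}\vee s)\ \text{ of weight }\ \frac{c_t(a-t)}a,\qquad (x_{uz}\vee\neg s)\ \text{ of weight }\ \frac{c_t\,t}a.$$

Suppose that the pair variables describe $T$, and let $k=|A\cap\mathrm{In}(z)|$. The violated weight among these clauses is $c_tk(a-t)/a$ if $s$ is false, and $c_tt(a-k)/a$ if $s$ is true. By (4), the minimum violated weight over all auxiliary variables is exactly $L(T)$.

The formula has $O(mN^2)$ variables, and its optimum is at most $\min_\sigma L(\sigma)$. If it is satisfiable, we solve it exactly. Otherwise we apply the algorithm of Agarwal et al. (2005). In either case we obtain a tournament with

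$$L(T)\le O\big(\sqrt{\log(Nm)}\big)\min_\sigma L(\sigma).$$

Corollary 3.1.1 completes the proof. ∎

### A.3 Proof of Theorem 3.3

**Part 1.** Let $B=\sum_{A\in\mathcal A}(N-|A|)$, which bounds the loss of every ordering. Construct $\Gamma$ as follows.

- For each ordered pair $(u,v)$ of distinct points, create an independent set $X_{uv}$ of $B+1$ vertices. Join $X_{uv}$ completely to $X_{vu}$.
- For each $A\in\mathcal A$ and $z\notin A$, create a vertex $(A,z)$. Join it to all of $X_{uz}$ for every $u\in A$.

Given an ordering $\pi$, delete the vertices $(A,z)$ for which $z$ is an intruder of $A$. Color $X_{uv}$ with 1 if $u\prec v$, and with 0 otherwise. The neighbors of any remaining vertex $(A,z)$ all have one color, so the coloring extends to a proper two-coloring. Hence $\operatorname{oct}(\Gamma)\le L(\pi)$.

Conversely, let $X$ be an odd cycle transversal. If $|X|>B$, any ordering will do. Otherwise, two-color $\Gamma-X$ and choose a surviving vertex in each $X_{uv}$. Put $u\to v$ when that vertex has color 1. The chosen vertices of $X_{uv}$ and $X_{vu}$ are adjacent, so this defines a tournament $T$.

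If $(A,z)\notin X$, its surviving neighbors all have one color. Then $A\cap\mathrm{In}(z)$ is either empty or all of $A$, and the pair costs nothing. Thus $L(T)\le|X|$, and Alg. 1 gives the required ordering.

**Part 2.** We may assume that $H$ is not bipartite and has no isolated vertices. Let it have $h$ vertices and edges $e_1,\dots,e_q$. Put $M=\lceil 2qh/\varepsilon\rceil$.

Start with a set $C_0$ of $M$ points. For each edge $e_i=uv$, create two points $(i,u)$ and $(i,v)$, and put $C_i=C_{i-1}\cup\{(i,u),(i,v)\}$. The family contains:

- the *heavy* sets $C_0$ and, for each edge $e_i=uv$, the sets $C_{i-1}\cup\{(i,u)\}$ and $C_{i-1}\cup\{(i,v)\}$, each repeated $hM$ times;
- for each vertex $v$, the *light* set $A_v=\{(i,v):v\in e_i\}$, taken once.

By induction on $i$, the heavy sets are all contiguous exactly when $C_0$ is contiguous and the two points of each $e_i$ flank $C_{i-1}$ on opposite sides. The sides can be chosen independently for each $i$. In such an ordering, a light set that meets both sides of $C_0$ has between $M$ and $M+2q$ intruders. Any other light set has at most $2q$.

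Take a minimum odd cycle transversal of $H$, and color the remaining vertices left and right. Place every point $(i,v)$ of a colored vertex on the side of its color, and fill the remaining sides as required. This is consistent, since adjacent colored vertices have different colors. Only light sets of uncolored vertices can meet both sides. Since $\operatorname{oct}(H)\ge1$,

$$\min_\pi L(\pi)\le M\operatorname{oct}(H)+2qh\le(1+\varepsilon)M\operatorname{oct}(H).\tag{5}$$

Conversely, every ordering $\pi$ gives a transversal of size at most $L(\pi)/M$. If a heavy set has an intruder, then $L(\pi)\ge hM$, and we take all $h$ vertices. Otherwise we take the vertices whose light sets meet both sides. Each contributes at least $M$ to the loss, and the sides properly two-color the other vertices. Together with (5), this proves the claim. ∎

### A.4 Proof of Theorem 4.1

**Upper bound.** Let $\mathcal A$ consist of the closed neighborhoods of $G$, with unit penalties. We claim that every ordering satisfies

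$$L(\pi)\le2Q(\pi),\qquad Q(\pi)\le N\,L(\pi).\tag{6}$$

An intruder $z$ of the closed neighborhood of $v$ lies between $v$ and a neighbor of $v$. So $\{z,v\}$ is a covered nonadjacent pair. Each pair arises in this way at most twice, which gives the first inequality.

For the second, let $u\prec v$ be nonadjacent and covered by an edge $xy$, where $x\preceq u\prec v\preceq y$. If $u$ is adjacent to $y$, then $v$ is an intruder of the closed neighborhood of $u$. Otherwise $u\neq x$, and $u$ is an intruder of the closed neighborhood of $y$. So every pair counted by $Q$ contains a point that is an intruder of some set. There are at most $L(\pi)$ such points, which proves (6).

By (6), an $\alpha$-approximation for $L$ is a $2\alpha N$-approximation for $Q$. Apply Theorem 3.2.

**Lower bound.** Given a graph $H$ on $h$ vertices and an integer $1\le b<h$, it is NP-complete to decide whether $H$ has bandwidth at most $b$ (Papadimitriou, 1976). This means that some ordering puts the ends of every edge at most $b$ positions apart.

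Let $M\ge1$. Construct $G$ by replacing each vertex $v$ with a clique $C_v$ of size $M$. Replace each edge $uv$ with a path on $b$ new vertices. Join the first vertex of this path to all of $C_u$ and the last to all of $C_v$. There are $s\le h^3$ path vertices, and $N=hM+s$.

**Case 1: $H$ has bandwidth at most $b$.** Lay out the cliques in the corresponding order. Call the space between the $i$th and $(i+1)$th cliques gap $i$. Consider an edge of $H$ between positions $i<j$. Put the $t$th vertex of its path, counted from the left clique, in gap $\min(i+t-1,\,j-1)$. Since $j-i\le b$, the last vertex lands in gap $j-1$.

The span of each edge of $G$ now meets at most one clique. Every covered nonadjacent pair therefore contains a path vertex, and $Q(\pi)\le sN$.

**Case 2: $H$ has bandwidth greater than $b$.** Fix any ordering of $G$, and choose one representative $r_v$ from each clique. The representatives induce an ordering of $H$. For some edge $uv$ of $H$, the span of $\{r_u,r_v\}$ therefore contains at least $b+2$ representatives.

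The graph $G$ has a path of $b+1$ edges from $r_u$ to $r_v$. The spans of these edges together contain the span of $\{r_u,r_v\}$. So one of them contains two representatives, and these form a covered nonadjacent pair.

This holds for every choice of representatives. Choose them independently and uniformly. Any fixed pair from different cliques is selected with probability $1/M^2$, so $Q(\pi)\ge M^2$.

Finally, assume $\varepsilon<1$ and take $M=(2h)^{\lceil5/\varepsilon\rceil}$. The construction has polynomial size, with $N\le2hM$ and $N^\varepsilon\ge32h^5$. The ratio between the bounds in the two cases is at least

$$\frac{M^2}{h^3N}\ge\frac{N}{4h^5}>N^{1-\varepsilon}.\qquad∎$$

### A.5 Proof of Theorem 4.2

Put $\Delta(\pi)=\max\{w_{xy}-w_{uv}:x\preceq u\prec v\preceq y\}$. Then $E(\pi)=\Delta(\pi)/2$. The lower bound follows from $r_{uv}\ge r_{xy}$. It is attained by

$$r_{uv}=\max_{x\preceq u\prec v\preceq y}w_{xy}-\frac{\Delta(\pi)}2.$$

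So it suffices to consider $\Delta$.

**Upper bound.** For $\delta\ge0$, require a tournament to satisfy

$$a\to b\to c\quad\Longrightarrow\quad \min(w_{ab},w_{bc})\ge w_{ac}-\delta.\tag{7}$$

This is a 2SAT instance, with the clause $\neg x_{ab}\vee\neg x_{bc}$ for each triple that fails the inequality. Among the nonnegative differences of two entries of $\mathbf W$, find the least $\delta$ for which it is satisfiable, and let $T$ be a solution. Every ordering $\sigma$ satisfies (7) with $\Delta(\sigma)$ in place of $\delta$. Hence $\delta\le\min_\sigma\Delta(\sigma)$.

Order $T$ by QuickSort: choose any pivot $p$, place $\mathrm{In}(p)$ before it and $\mathrm{Out}(p)$ after it, and recurse on both sides. We claim that the resulting ordering $\pi$ satisfies

$$x\prec u\prec y\quad\Longrightarrow\quad\min(w_{xu},w_{uy})\ge w_{xy}-3\delta.\tag{8}$$

Write $w=w_{xy}$. Let $p$ be the pivot of the last call containing all three points, so $x\preceq p\preceq y$. If $p=u$, then (8) follows from (7). Otherwise, by the symmetry that reverses all arcs, we may assume $u\prec p\preceq y$.

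Both $x$ and $u$ point to $p$. If $p\ne y$, then $x\to p\to y$, so $w_{xp},w_{py}\ge w-\delta$. If $p=y$, then $w_{xp}=w$. Now consider any arc $t\to t'$ between points placed to the left of $p$ in this call. Then

$$w_{t'y}\ge\min(w_{ty}-\delta,\ w-2\delta).\tag{9}$$

Indeed, if $t'\to y$, apply (7) to $t\to t'\to y$. Otherwise $p\ne y$, and we apply it to $y\to t'\to p$.

**Case 1: $x\to u$.** The path $x\to u\to p$ gives $w_{xu}\ge w-2\delta$, and (9) gives $w_{uy}\ge w-2\delta$.

**Case 2: $u\to x$.** Since $x\prec u$, a later pivot $r$ on the left of $p$ satisfies $x\to r\to u$. The path $x\to r\to p$ gives $w_{xr}\ge w-2\delta$. The path $r\to u\to x$ then gives $w_{xu}\ge w-3\delta$. Two applications of (9) give $w_{ry}\ge w-2\delta$ and $w_{uy}\ge w-3\delta$.

This proves (8). For $x\preceq u\prec v\preceq y$, applying it twice gives $w_{uv}\ge w_{uy}-3\delta\ge w_{xy}-6\delta$. Hence $\Delta(\pi)\le6\min_\sigma\Delta(\sigma)$.

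**Lower bound.** Take the graph $G$ of Appendix A.4 with $M=1$. Give similarity 2 to its edges, 0 to pairs of representatives, and 1 to all other pairs. In Case 1 of that appendix, no edge spans two representatives, so $\Delta(\pi)\le1$. In Case 2, every ordering has such an edge, so $\Delta(\pi)=2$. An approximation with ratio below 2 would therefore decide bandwidth. ∎
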